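# Size-Independent Convergence of Gradients for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rate at which the empirical gradient of a norm-bounded ReLU network approaches the population gradient. Our bounds do not depend on the widths or the input dimension, and they are polynomial in the depth. The main bound holds for all weights simultaneously and can be computed from the training margins of the individual neurons. Up to logarithmic and depth factors, it is optimal for every margin profile. A dimension-free bound of this kind was previously known for a single ReLU, at a polynomially slower rate.

We then remove the margin assumption in two ways. For every distribution and every network, perturbing the biases at scale $\tau$ makes the gradient generalize at the optimal rate $(\tau^2n)^{-1/4}$. For every distribution, a size-independent number of examples also suffices to learn a network that has near-optimal risk and is itself nearly stationary for the unsmoothed population risk. No such guarantee is possible for general convex Lipschitz losses.

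## 1 Introduction

Neural networks are trained by following gradients computed on one fixed sample, often for many passes. Norm-based generalization theory shows that the *values* of the empirical risk are reliable even for very large networks (Neyshabur et al., 2015; Golowich et al., 2018). It does not show this for the *gradients*, which are what the optimizer uses. For ReLU networks these are different questions, because an arbitrarily small change in the weights can switch a neuron on for all training points and off for the rest.

Write $L(\theta)$ for the population risk and $\widehat L_n(\theta)$ for the empirical risk on $n$ i.i.d. examples. We study
$$\Delta_n(\theta)=\|\nabla \widehat L_n(\theta)-\nabla L(\theta)\|$$
at weights $\theta$ that may depend arbitrarily on the data.

Foster, Sekhari and Sridharan (2018) gave dimension-free bounds on $\sup_\theta\Delta_n(\theta)$ for smooth generalized linear models. For one ReLU they showed that such bounds fail in the worst case. They recovered a rate of at best $n^{-1/4}$ under a margin condition, and asked what happens for more general non-smooth models. We answer this question for ReLU networks with bounded Frobenius norms.

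- **Optimal rates under margins.** We bound $\Delta_n(\theta)$, for all $\theta$ at once, by weighted averages of one number per neuron, its *critical radius* (Theorem 1). Both the radius and the way it is averaged are optimal (Theorem 2). For example, suppose that each neuron has an $O(t^\beta)$ fraction of the data within distance $t$ of its kink, with $\beta\le2$. Then the rate is $n^{-\beta/(2+\beta)}$.
- **Gradients without margins.** For any distribution, gradients generalize at most points of a small bias neighborhood of *every* network. We find the optimal rate (Theorem 3).
- **Stationary points without margins.** Minimizers may lie on kinks, where margins vanish and perturbation destroys stationarity. We show that a near-optimal, near-stationary network can still be learned at a size-independent rate (Theorem 4).

**Related work.** The closest work is Foster et al. (2018), whose soft-margin condition we adopt. Mei et al. (2018) and Zhou and Feng (2018) give size-dependent gradient bounds for smooth losses and smooth deep networks. Wei and Ma (2019) control Jacobians of networks with smooth activations. Nagarajan and Kolter (2019) do so for ReLU networks using lower bounds on the pre-activations. Both use this control to bound the risk.

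For non-smooth weakly convex losses, Davis and Drusvyatskiy (2022) prove graphical convergence of subdifferentials, and Ruan (2025) proves uniform convergence under VC conditions. ReLU networks are not weakly convex. Without further structure, uniform convergence fails even for convex losses in the plane (Tian and Royset, 2025).

Areces, Duchi and Sommers (2026a,b) ask for an output that is itself nearly stationary. For convex Lipschitz losses on $\mathbb R^d$ they attain the rate $\sqrt{d/n}$. They also prove a lower bound of order $\min\{1,\sqrt{\log(d/n)/n}\}$ for $d\ge e^2n$, which rules out dimension-free rates. Theorem 4 shows that norm-bounded networks avoid this obstruction.

Our proofs adapt several known techniques: path expansions (Neyshabur et al., 2015), layer peeling (Golowich et al., 2018), multi-scale margin analysis (Koltchinskii and Panchenko, 2002), and sparsification by sampling (Barron, 1993; Barron and Klusowski, 2018).

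**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $|W|$ is the entrywise absolute value. $P$ is the data distribution and $P_n$ the empirical distribution. We assume $n\ge2$ and $\delta\le1/2$. The letters $c,C$ denote positive universal constants. For networks with $K$ hidden layers, $A\lesssim B$ means $A\le C(K\log(n/\delta))^C B$. This notation never hides a width or the input dimension.

## 2 From Gradients to Gates

### 2.1 Networks and Paths

Inputs satisfy $\|x\|\le1$. A network $\theta=(\theta_1,\dots,\theta_{K+1})$ has layers $\theta_k=[W_k\ b_k]$ and computes
$$h_0=x,\qquad \bar h_k=(h_k,1),\qquad h_k=\sigma(\theta_k\bar h_{k-1}),\qquad f_\theta(x)=\theta_{K+1}\bar h_K\in\mathbb R,$$
where $\sigma(t)=\max\{t,0\}$. The widths are arbitrary, and
$$\Theta=\{\theta:\|\theta_k\|\le1\text{ for all }k\}.$$
On $\Theta$ we have $\|\bar h_k\|\le R:=\sqrt{K+2}$. Larger norm bounds reduce to this case by rescaling, at a cost polynomial in their product.

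The loss $\ell(f,y)$ need not be convex. We assume that its derivative $\ell'$ in $f$ is bounded by $1$ and is $1$-Lipschitz, and that $L(\theta)=\mathbb E\,\ell(f_\theta(x),y)$ is finite. Gradients are computed by backpropagation with $\sigma'(0)=0$. We write $\nabla L$ and $\nabla\widehat L_n$ for their averages under $P$ and $P_n$.

Let $\theta_{kj}$ be row $j$ of $\theta_k$. The *normalized pre-activation* of neuron $(k,j)$ is
$$s_{kj}(x)=\langle\theta_{kj},\bar h_{k-1}(x)\rangle/\|\theta_{kj}\|,$$
with $s_{kj}\equiv-1$ if the row is zero. Its *importance* $a_{kj}$ is entry $j$ of
$$a_k=|W_{K+1}|\,|W_K|\cdots|W_{k+1}|.$$
Note that $\sum_j a_{kj}^2\le1$.

A *path* $\pi$ selects one neuron from each of the layers $l,\dots,K$, for some $l$. Put $s_\pi=\min_{(k,j)\in\pi}s_{kj}$, so that the gate $\mathbf 1\{s_\pi>0\}$ indicates that the whole path is active. We allow the empty path, with $s_\pi\equiv1$. Define the classes
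$$\mathcal N_k=\{\langle v,\bar h_k(\cdot)\rangle:\|v\|\le1,\ \theta\in\Theta\},\qquad \mathcal N=\bigcup_{k=0}^K\mathcal N_k,$$
$$\mathcal U=\{(x,y)\mapsto \ell'(f(x),y)\,g(x)/R:\ f,g\in\mathcal N\}.$$

Our first tool reduces the gradient to single paths, at no cost in width.

**Proposition 1.** *Fix $\theta\in\Theta$ and numbers $r_0,r_{kj}\ge0$. Suppose that every $u\in\mathcal U$ and every path $\pi$ satisfy*
$$\big|(P_n-P)(u\,\mathbf 1\{s_\pi>0\})\big|\le r_0+\sum_{(k,j)\in\pi}r_{kj}.$$
*Then*
$$\Delta_n(\theta)\le (K+2)\Big[r_0+\sum_{k=1}^K\Big(\sum_j a_{kj}^2r_{kj}^2\Big)^{1/2}\Big].$$

### 2.2 The Critical Radius

**Definition 1.** The *critical radius* of a nondecreasing function $\phi:(0,\infty)\to[0,1]$ is
$$\rho(\phi)=\min\{r\ge0:\ \phi(t)\le r+nr^2t^2\text{ for all }t>0\}.$$
For a function $s$ and a distribution $Q$, we write $\rho_Q(s)$ for the critical radius of the *margin profile* $t\mapsto Q(|s|\le t)$.

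The radius is at most $1$. It is unaffected, up to constants, by an exceptional fraction of the data of order $\rho$, even if those points lie exactly on the kink. A union bound gives
$$\rho_Q(\min_k s_k)\le\sum_k\rho_Q(s_k).\tag{1}$$

Say that a function class has *entropy $D\ge1$* if, on any $2n$ points and for every $\gamma\in[1/(2\sqrt n),1]$, it has an $\ell_\infty$-cover of radius $\gamma$ and size at most $e^{D/\gamma^2}$. Our second tool shows that the critical radius controls how well a gate generalizes.

**Proposition 2.** *Let $\mathcal U$ be any class of $[-1,1]$-valued functions and $\mathcal S$ any class of real-valued functions, both with entropy $D$. With probability at least $1-\delta$, all $u\in\mathcal U$ and $s\in\mathcal S$ satisfy*
$$\big|(P_n-P)(u\mathbf 1\{s>0\})\big|\le C(\log n)^{3/2}\sqrt{D+\log(n/\delta)}\ \Big(\frac1{\sqrt n}+\min\{\rho_P(s),\rho_{P_n}(s)\}\Big).$$

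## 3 Networks with Margins

**Theorem 1.** *For every distribution $P$, the following holds with probability at least $1-\delta$. For all $\theta\in\Theta$, and for both $Q=P$ and $Q=P_n$,*
$$\Delta_n(\theta)\ \lesssim\ \frac1{\sqrt n}+\sum_{k=1}^K\Big(\sum_j a_{kj}^2\,\rho_Q(s_{kj})^2\Big)^{1/2}.$$

With $Q=P_n$, the bound can be evaluated after training, and no margin profile has to be chosen in advance. Neurons with no margin are permitted, and they contribute according to their importance. If every neuron has margin profile at most $\phi$, the bound becomes $n^{-1/2}+\rho(\phi)$.

The next theorem shows that neither the radius nor the weighted average can be improved.

**Theorem 2.** *Let $K=1$ and $\ell(f,y)=f$.*

*(a) Let $\phi$ be nondecreasing with $\phi(1/4)=1$. There is a distribution $P$ for which*
$$\mathbb E\sup_\theta\Delta_n(\theta)\ge c\,\rho(\phi),$$
*where the supremum is over single bias-free neurons whose margin profile under $P$ is at most $\phi$.*

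*(b) There is a distribution $P$ such that, for all output weights $a\in\mathbb R^m$ with $\|a\|\le1$ and all $r_1,\dots,r_m\in[n^{-1/2},1]$,*
$$\mathbb E\sup_\theta\Delta_n(\theta)\ge c\Big(\sum_ja_j^2r_j^2\Big)^{1/2}.$$
*Here the supremum is over $\theta\in\Theta$ with output weights $a$ and $\rho_P(s_{1j})\le Cr_j\sqrt{\log n}$ for all $j$.*

| Margin profile | Foster et al. (2018), one ReLU | This paper, deep networks |
|---|---|---|
| Hard margin $\gamma$ | $(\gamma^2n)^{-1/4}$ | $(\gamma^2n)^{-1/2}$ |
| $O(t^\beta)$, $\beta\ge2$ | $n^{-\beta/(4+4\beta)}$ | $n^{-1/2}$ |
| $O(t^\beta)$, $\beta<2$ | $n^{-\beta/(4+4\beta)}$ | $n^{-\beta/(2+\beta)}$ |
| Arbitrary, biases perturbed by $\tau$ | n/a | $(\tau^2n)^{-1/4}$ |

*Table 1: Dimension-free rates for unit-norm inputs. The last column is optimal up to logarithmic and depth factors.*

## 4 Networks without Margins

Taking $\phi\equiv1$ in Theorem 2 shows that $\sup_\Theta\Delta_n$ can be of constant order. With two hidden layers, this already happens for scalar inputs. Let $x$ be uniform on $2n$ points of $[-1,1]$. A wide first layer lets a second-layer neuron realize any sign pattern on these points, and scaling down meets the norm constraints. That neuron can therefore be active on exactly the sampled points.

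This section gives two guarantees that nevertheless hold for every distribution.

**Perturbed gradients.** Fix $\tau\in(0,1]$. Form $\theta^\tau$ from $\theta$ by adding $\tau\|\theta_{kj}\|U_{kj}$ to the bias of each hidden neuron, and then dividing each hidden layer by $1+\tau$. The $U_{kj}$ are independent and uniform on $[-1,1]$. The result lies in $\Theta$, and each layer moves by at most $2\tau$ whatever its size.

**Theorem 3.** *For every distribution $P$, with probability at least $1-\delta$, for all $\tau\in(0,1]$,*
$$\sup_{\theta\in\Theta}\ \mathbb E_U\,\Delta_n(\theta^\tau)\ \lesssim\ (\tau^2n)^{-1/4}.$$
*Conversely, for all $n$ and $\tau$ there is a problem with $K=1$ for which the left side is at least $c\min\{1,(\tau^2n)^{-1/4}\}$ on every sample.*

The expectation is outside the norm, so the theorem controls the ordinary gradient at a single perturbed network. An optimizer that draws a fresh perturbation at each step therefore sees an estimate of the population gradient with small expected error, however many passes it makes.

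**Stationary points.** For a function $F$ on a set $A$, the steepest feasible rate of descent at $\theta$ is
$$\operatorname{slope}_AF(\theta)=\limsup_{A\ni\theta'\to\theta}\frac{(F(\theta)-F(\theta'))_+}{\|\theta-\theta'\|}.$$
A small slope is a strong form of stationarity. If $\operatorname{slope}_\Theta L(\theta)<\varepsilon$, then $\theta$ is a local minimizer of $L+\varepsilon\|\cdot-\theta\|$ on $\Theta$. In particular, $\operatorname{dist}(0,\partial L(\theta)+N_\Theta(\theta))\le\varepsilon$, where $\partial$ is the Clarke subdifferential and $N_\Theta$ the normal cone. Networks have degenerate stationary points, so we also require near-optimal risk.

Set $(m,\varepsilon_n)=(\lfloor n^{1/2}\rfloor,n^{-1/4})$ if $K=1$, and $(m,\varepsilon_n)=(\lfloor n^{1/3}\rfloor,n^{-1/6})$ otherwise. The learner proceeds as follows.

1. From $n$ additional unlabeled inputs, compute the projection $\Pi$ onto the top $m$ eigenvectors of their second-moment matrix.
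2. Let $\Theta_0\subseteq\Theta$ consist of the networks with $W_1=W_1\Pi$ in which only the first $m$ neurons of each hidden layer have nonzero incoming or outgoing parameters.
3. Optimize $\widehat L_n$ over $\Theta_0$.

If the input dimension or a width is below $m$, the corresponding restriction is vacuous.

**Theorem 4.** *For every distribution $P$, with probability at least $1-\delta$, all $\theta\in\Theta_0$ satisfy*
$$\operatorname{slope}_\Theta L(\theta)-\operatorname{slope}_{\Theta_0}\widehat L_n(\theta)\ \lesssim\ \varepsilon_n.$$
*Moreover, every minimizer $\widehat\theta$ of $\widehat L_n$ over $\Theta_0$ satisfies*
$$\operatorname{slope}_\Theta L(\widehat\theta)\lesssim\varepsilon_n\qquad\text{and}\qquad L(\widehat\theta)-\min_\Theta L\lesssim\varepsilon_n.$$

Both conclusions refer to the original architecture and the unsmoothed risk. The first applies to any optimizer. For example, every local minimum of the restricted empirical problem is nearly stationary for the full population problem.

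## 5 Discussion

For Frobenius-bounded ReLU networks, the worst-case rate of gradient convergence is determined by the margin profiles of individual neurons. Width does not affect it, and depth does not change its exponent. Margins are needed for size-independent convergence at all weights, but they are not needed at perturbed weights or for learning stationary points.

Three questions remain. We do not know the optimal exponent in Theorem 4, and we have not optimized the dependence on depth. Theorem 4 is statistical, and it does not make the empirical problem computationally easy. Finally, the path expansion relies on Frobenius norms, so a theory based on spectral norms would need a different argument.

## A Preliminaries

We use the following standard facts. Throughout, $\epsilon_i$ are independent uniform signs.

**Fact 1** (Ledoux and Talagrand, 1991). For any class $\mathcal F$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_i\sigma(f(x_i))\le\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_if(x_i).$$

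**Fact 2** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Let $\gamma\le R$. Suppose a class of $[-R,R]$-valued functions has fat-shattering dimension at most $F\ge1$ at scale $\gamma/4$. Then on any $N$ points it has an $\ell_\infty$-cover of radius $\gamma$ and log-size at most $CF\log^2(2NR/\gamma)$.

**Fact 3** (Anthony and Bartlett, 1999, Theorem 8.3). Any $N$ polynomials of degree at most $k$ in $p$ variables realize at most $(CNk)^p$ patterns of positive and nonpositive values.

**Fact 4** (Hardy–Littlewood maximal inequality). For a probability measure $\nu$ on $\mathbb R$, the set $\{v:\sup_{t>0}\nu([v-t,v+t])/(2t)>\lambda\}$ has Lebesgue measure at most $3/\lambda$.

**Fact 5.** If $B\sim\mathrm{Bin}(n,q)$ and $q\le1/2$, then $\mathbb E|B/n-q|\ge c\min\{q,\sqrt{q/n}\}$.

To see this, put $X=B-nq$ and $v=\mathbb EX^2$. Then $\mathbb EX^4\le v+3v^2$, so Hölder's inequality gives $\mathbb E|X|\ge v/\sqrt{1+3v}$.

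**Lemma 1.** *Let $\mathcal S$ be the class of minima of at most $K$ members of $\mathcal N$. Then $\mathcal S$ and the class $\mathcal U$ of Section 2.1 have entropy $D\lesssim1$.*

**Proof.** Fix inputs $x_1,\dots,x_N$ and put
$$Z_k=\sup_{\theta\in\Theta}\Big\|\sum_i\epsilon_i\bar h_k(x_i)\Big\|=\sup_{s\in\mathcal N_k}\sum_i\epsilon_is(x_i).$$
We have $\mathbb EZ_0\le\sqrt{2N}$. Coordinate $j$ of $h_k$ equals $\|\theta_{kj}\|\sigma(s_{kj})$, where $s_{kj}\in\mathcal N_{k-1}$ and $\sum_j\|\theta_{kj}\|^2\le1$. Hence
$$Z_k\le\Big|\sum_i\epsilon_i\Big|+\max\{A_+,A_-\},\qquad A_\pm=\sup_{s\in\mathcal N_{k-1}}\pm\sum_i\epsilon_i\sigma(s(x_i)).$$

The variables $A_\pm$ have the same mean, which is at most $\mathbb EZ_{k-1}$ by Fact 1. Each has variance at most $R^2N$ by the Efron–Stein inequality. Thus $\mathbb EZ_k\le\mathbb EZ_{k-1}+(1+R)\sqrt N$, and so $\mathbb EZ_k\le CK^{3/2}\sqrt N$.

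If $\mathcal N_k$ shatters the $N$ points at scale $\gamma$, then $\mathbb EZ_k\ge\gamma N$. Its fat-shattering dimension is therefore at most $CK^3/\gamma^2$. By Fact 2, $\mathcal N$ has covers on $2n$ points of log-size at most $CK^3\gamma^{-2}\log^2(CnK/\gamma)$.

Taking minima of cover elements covers $\mathcal S$ at the same radius. Changing $f$ and $g$ by at most $\gamma/2$ changes $\ell'(f,y)g/R$ by at most $\gamma$, which gives the cover of $\mathcal U$. ∎

## B Proofs from Section 2

**Proof of Proposition 1.** Fix a layer $l\le K$ and a matrix $V$ of the same shape as $\theta_l$, with $\|V\|\le1$ and rows $V_j$. Let $G_k=\operatorname{diag}(\mathbf 1\{s_{kj}>0\})_j$. Backpropagation gives
$$\langle\nabla_{\theta_l}\ell,V\rangle=\ell'(f_\theta(x),y)\,W_{K+1}G_KW_K\cdots W_{l+1}G_lV\bar h_{l-1}.$$
Expanding the product over paths $\pi=(j_l,\dots,j_K)$ turns this into
$$R\sum_\pi w_\pi\,u_\pi\mathbf 1\{s_\pi>0\},$$
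where
$$w_\pi=W_{K+1}[j_K]\,W_K[j_K,j_{K-1}]\cdots W_{l+1}[j_{l+1},j_l]\,\|V_{j_l}\|,\qquad u_\pi=\frac{\ell'\,\langle V_{j_l},\bar h_{l-1}\rangle}{R\,\|V_{j_l}\|}\in\mathcal U.$$
Paths with $V_{j_l}=0$ are omitted.

Put $v_l=(\|V_j\|)_j$ and $v_k=|W_k|\cdots|W_{l+1}|v_l$, so that $\|v_k\|\le1$. The sum of $|w_\pi|$ over paths through neuron $(k,j)$ is $a_{kj}v_{kj}$. In particular, $\sum_\pi|w_\pi|\le1$. The hypothesis now gives
$$\big|(P_n-P)\langle\nabla_{\theta_l}\ell,V\rangle\big|\le R\Big[r_0+\sum_{k\ge l}\sum_ja_{kj}v_{kj}r_{kj}\Big]\le R\Big[r_0+\sum_k\Big(\sum_ja_{kj}^2r_{kj}^2\Big)^{1/2}\Big].$$
For the output layer, the empty path gives the bound $Rr_0$. Take the supremum over $V$ and combine the $K+1$ layers, using $R\sqrt{K+1}\le K+2$. ∎

**Proof of Proposition 2.** Set
$$J=\lceil\log_2\sqrt n\rceil,\qquad \gamma_j=2^{-j},\qquad H=D+\log(n/\delta),\qquad M=64(J+1).$$
Let $P_n'$ be the empirical measure of an independent second sample, and put $\mu=P_n+P_n'$.

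*Step 1: an event for the two samples.* Condition on the unordered pairs $\{z_i,z_i'\}$ of examples. For $0\le j\le J$, fix $\gamma_j$-covers of $\mathcal U$ and $\mathcal S$ on these $2n$ points, the former with values in $[-1,1]$. Write $u_j$ and $s_j$ for the approximants of $u$ and $s$.

Let $\mathcal V_j$ contain the following functions:

- the indicators $\mathbf 1\{|s_j|\le3\gamma_j\}$;
- the products $u_i\mathbf 1\{s_{i'}>0\}$ with $i,i'\le j$;
- all differences of two such products.

Then $\log|\mathcal V_j|\le CD/\gamma_j^2$. The order within each pair is uniformly random. By Hoeffding's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which
$$|(P_n-P_n')v|\le\frac C{\gamma_j}\sqrt{\frac{H\,\mu(v^2)}n}\qquad\text{for all }j\le J,\ v\in\mathcal V_j.\tag{2}$$

*Step 2: chaining.* Fix $F=u\mathbf 1\{s>0\}$ and $r\ge n^{-1/2}$. Suppose that some $Q\in\{P_n,P_n'\}$ satisfies
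$$Q(|s|\le4\gamma_j)\le M(r+nr^2\gamma_j^2)\qquad\text{for all }j\le J.\tag{3}$$
We claim that, on $\mathcal E$,
$$|(P_n-P_n')F|\le CM^{3/2}\sqrt H\,r.\tag{4}$$
This is trivial if $\sqrt H\,r\ge1$, so assume $\sqrt H\,r<1$.

Put $N_j=\mu(|s_j|\le3\gamma_j)$. Since $|s_j|\le3\gamma_j$ implies $|s|\le4\gamma_j$, (2) and (3) give
$$N_j\le2M(r+nr^2\gamma_j^2)+\frac C{\gamma_j}\sqrt{\frac{HN_j}n}.$$
Solving for $N_j$ and using $2r\le nr^2\gamma_j^2+1/(n\gamma_j^2)$, we obtain
$$N_j\le CM\Big(nr^2\gamma_j^2+\frac H{n\gamma_j^2}\Big).$$

Let $k\le J$ be the largest index with $\gamma_k^2\ge\sqrt H/(nr)$. It exists because $\sqrt H/(nr)\le\sqrt H\,r<1$. We also have $\gamma_k^2\le4\sqrt H/(nr)$. This follows from maximality if $k<J$, and from $\gamma_J^2\le1/n$ if $k=J$. Therefore
$$N_j\le CMnr^2\gamma_j^2\quad(j\le k),\qquad N_k\le CM\sqrt H\,r.\tag{5}$$

We refine the gate only down to scale $\gamma_k$, by setting $F_j=u_j\mathbf 1\{s_{\min(j,k)}>0\}$. The gates of $s_j$ and $s_{j-1}$ can differ only where $|s_j|\le3\gamma_j$. By (5) and $nr^2\ge1$,
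$$\mu\big((F_j-F_{j-1})^2\big)\le18\gamma_j^2+N_j\mathbf 1\{j\le k\}\le CMnr^2\gamma_j^2.$$
By (2), each increment has deviation at most $C\sqrt{MH}\,r$. The same holds for $F_0$, since $\mu(F_0^2)\le2$. The remainder satisfies
$$\mu|F-F_J|\le2\gamma_J+N_k\le CM\sqrt H\,r.$$
Summing these bounds proves (4).

*Step 3: removing the second sample.* Define
$$r(s)=\max\big\{n^{-1/2},\ \min\{\rho_P(s),\rho_{P_n}(s)\}\big\}.$$
Call the first sample *bad* if, for some pair $(u,s)$, the deviation $|(P_n-P)F|$ exceeds the right side of (4) at $r=r(s)$ by more than $2/\sqrt n$.

Fix a bad sample and such a pair. By Chebyshev's inequality, $|(P_n'-P)F|\le2/\sqrt n$ with probability at least $3/4$. By Markov's inequality, with probability at least $3/4$,
$$P_n'(|s|\le4\gamma_j)\le4(J+1)P(|s|\le4\gamma_j)\qquad\text{for all }j\le J.$$

When both events occur, (3) holds at $r=r(s)$. It holds with $Q=P_n$ if $\rho_{P_n}(s)\le\rho_P(s)$, and with $Q=P_n'$ otherwise. But (4) fails, so $\mathcal E$ fails. Hence $\frac12\Pr(\text{bad})\le\delta/2$, which proves the proposition. ∎

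## C Proofs from Section 3

**Proof of Theorem 1.** Every $s_\pi$ belongs to the class $\mathcal S$ of Lemma 1. By Proposition 2 and (1), with probability at least $1-\delta$,
$$\big|(P_n-P)(u\mathbf 1\{s_\pi>0\})\big|\lesssim n^{-1/2}+\sum_{(k,j)\in\pi}\rho_Q(s_{kj})$$
for all networks, all paths, all $u\in\mathcal U$ and both choices of $Q$. Apply Proposition 1. ∎

**Proof of Theorem 2.** Consider $k\ge2$ disjoint events, each of probability $p/k$, with empirical frequencies $\widehat p_i$. By Fact 5,
$$\mathbb E\max_{I\subseteq[k]}\Big|\sum_{i\in I}(\widehat p_i-p/k)\Big|\ge\frac12\sum_i\mathbb E|\widehat p_i-p/k|\ge c\min\Big\{p,\sqrt{\frac{pk}n}\Big\}.\tag{6}$$

(a) Let $r=\rho(\phi)$. By minimality of $r$, there is $t>0$ with
$$p:=\phi(t)>r/2+nr^2t^2/4.$$
Since $\phi(1/4)=1$, we may take $t\le1/4$. Put $k=\lfloor1/(8t^2)\rfloor$, so that $k\ge2$ and $k\ge1/(16t^2)$.

Take orthonormal vectors $e_*,e_0,\dots,e_k$. Let $x=e_0$ with probability $1-p$, and $x=(e_*+e_i)/\sqrt2$ with probability $p/k$ for each $i\in[k]$. For $\xi\in\{\pm1\}^k$, consider the neuron with output weight $1$ and incoming weights
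$$w_\xi=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt k}\sum_i\xi_ie_i\Big).$$
Its margin is $1/\sqrt2$ at $e_0$ and $1/(2\sqrt k)>t$ at the other points. Its profile is therefore at most $\phi$.

The $e_*$-coordinate of the gradient error is $2^{-1/2}\sum_{i:\xi_i=1}(\widehat p_i-p/k)$. Since $p\ge r/2$ and $\sqrt{pk/n}\ge r/8$, the claim follows from (6).

(b) Let $J=\lceil\log_2n\rceil$. Draw a uniform string of $J$ bits. Let $x$ be the concatenation of the one-hot encodings of its $J$ nonempty prefixes, divided by $\sqrt J$.

For neuron $j$, choose a block whose size $k$ lies in $[nr_j^2,2nr_j^2]$. Give the neuron weights $\pm(km)^{-1/2}$ on this block, zero weights elsewhere, and zero bias. Then $|s_{1j}|=(kJ)^{-1/2}$ on the support of $P$, so $\rho_P(s_{1j})\le\sqrt{2J}\,r_j$.

The derivative with respect to this neuron's bias is $a_j\mathbf 1\{s_{1j}>0\}$. By (6) with $p=1$, its error, maximized over the signs, has expectation at least $c|a_j|r_j$. The signs can be chosen separately for each neuron, so Jensen's inequality for the Euclidean norm completes the proof. ∎

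## D Proofs from Section 4

### D.1 Perturbed Gradients

**Proof of Theorem 3.** Work on the event of Theorem 1 with $Q=P$, and fix $\theta$ and $\tau$. The importances of $\theta^\tau$ are entrywise at most those of $\theta$. By Jensen's inequality, it suffices to show that every normalized pre-activation $s$ of $\theta^\tau$ satisfies
$$\mathbb E_U\,\rho_P(s)^2\le\frac{12}{\tau\sqrt n}.\tag{7}$$
A zero row has $\rho_P(s)\le n^{-1/2}$, so consider a nonzero row $\theta_{kj}$.

Condition on the perturbations of the lower layers. Let $\nu$ be the law of $\langle\theta_{kj},\bar h_{k-1}(x)\rangle/\|\theta_{kj}\|$, with $\bar h_{k-1}$ computed by the perturbed layers. The variable $v=-\tau U_{kj}$ is still uniform on $[-\tau,\tau]$. Adding the perturbation at most doubles the norm of the row, so
$$P(|s|\le t)\le\nu([v-2t,v+2t]).$$

If $\rho_P(s)>r$, then for some $t>0$,
$$\nu([v-2t,v+2t])>r+nr^2t^2\ge2r^{3/2}\sqrt n\,t.$$
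By Fact 4, this has probability at most $3/(\tau r^{3/2}\sqrt n)$. Integrating against $2r\,dr$ over $[0,1]$ gives (7).

For the converse, let $\ell(f,y)=f$ and let $x$ be uniform on $e_1,\dots,e_{2n}$. Let $w$ have coordinate $(2n)^{-1/2}$ at each sampled index and $-(2n)^{-1/2}$ elsewhere. Use $m$ neurons, each with incoming weights $w/\sqrt m$, zero bias and output weight $1/\sqrt m$.

Each neuron independently satisfies $\tau|U_{1j}|<(2n)^{-1/2}$ with probability $q=\min\{1,1/(\tau\sqrt{2n})\}$. Such a neuron is active on exactly the sampled points, so its bias derivative has error at least $1/(2\sqrt m)$. Choosing $m\ge1/q$ gives
$$\mathbb E_U\Delta_n(\theta^\tau)\ge\tfrac12\,\mathbb E\sqrt{\mathrm{Bin}(m,q)/m}\ge c\sqrt q.\qquad∎$$

### D.2 Stationary Points

We need three lemmas. The first shows that the discarded input directions have little effect on the risk.

**Lemma 2.** *Let $\lambda$ be the operator norm of $(I-\Pi)\,\mathbb E[xx^\top](I-\Pi)$. With probability at least $1-\delta/2$, we have $\lambda\lesssim1/m$. For any $\theta\in\Theta$, replacing $W_1$ by $W_1\Pi$ changes $L$ by at most $\sqrt\lambda\,\|W_1(I-\Pi)\|$.*

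**Proof.** The empirical second-moment matrix has trace at most $1$, so its eigenvalues after the first $m$ are at most $1/m$. Its Frobenius distance from $\mathbb E[xx^\top]$ has mean at most $n^{-1/2}$. By McDiarmid's inequality, that distance is $\lesssim n^{-1/2}\le1/m$ with the stated probability.

The later layers and the loss are $1$-Lipschitz. The change in risk is therefore at most
$$\mathbb E\|W_1(I-\Pi)x\|\le\sqrt\lambda\,\|W_1(I-\Pi)\|.\qquad∎$$

The second lemma gives uniform convergence on $\Theta_0$, including at kinks.

**Lemma 3.** *With probability at least $1-\delta/2$, the function $L-\widehat L_n$ is $\kappa$-Lipschitz on $\Theta_0$ for some $\kappa\lesssim\varepsilon_n$.*

**Proof.** Condition on $\Pi$, which is independent of the labeled sample. Let $\mathcal S_0$ be the class of functions $2\cdot\mathbf 1\{s_\pi>0\}-1$, over all networks in $\Theta_0$ and all paths. We count their patterns on $2n$ points as in Bartlett et al. (1998).

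The hidden layers have $p\le Km(m+1)$ free parameters. Once the gates below layer $k$ are fixed on these points, the pre-activations of the retained neurons in layer $k$ are at most $2nm$ polynomials of degree at most $K$. Applying Fact 3 layer by layer gives at most $(CnmK)^{pK}$ joint gate patterns.

There are at most $Km^K+1$ paths through retained neurons, and all other paths have gate zero. Hence $\mathcal S_0$ has entropy $D\lesssim m^2$. If $K=1$, each gate depends on at most $m+1$ parameters, and Fact 3 gives $D\lesssim m$. In both cases $\sqrt{D/n}\lesssim\varepsilon_n$.

Every member of $\mathcal S_0$ takes values $\pm1$, so its critical radius is at most $n^{-1/2}$. Proposition 2, followed by Proposition 1 with $r_{kj}=0$, gives
$$\kappa:=\sup_{\theta\in\Theta_0}\Delta_n(\theta)\lesssim\varepsilon_n.$$

Now fix a segment in the convex set $\Theta_0$ and an input $x$. Along the segment, each pre-activation is continuous and piecewise polynomial, with finitely many pieces. On each piece it either has finitely many zeros or vanishes identically. In the second case its derivative is zero, so the convention for $\sigma'(0)$ does not matter.

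It follows that backpropagation gives the true derivative along the segment at all but finitely many points. Integrating along the segment and applying Fubini's theorem shows that $L-\widehat L_n$ is $\kappa$-Lipschitz. ∎

The third lemma shows that limiting the width costs little risk.

**Lemma 4.** *For every $\theta\in\Theta$ there is $\theta'\in\Theta$ that uses only the first $m$ neurons of each hidden layer and satisfies $L(\theta')\le L(\theta)+CKR/\sqrt m$.*

**Proof.** Consider one hidden layer $k$. Let $c_j$ be column $j$ of $W_{k+1}$, and put
$$q_j=\frac{\|\theta_{kj}\|^2+\|c_j\|^2}Z,\qquad Z=\sum_j\big(\|\theta_{kj}\|^2+\|c_j\|^2\big)\le2.$$
If $Z=0$ there is nothing to do, and neurons with $q_j=0$ can be ignored.

Draw $m$ indices independently from $q$. Let $\alpha_j$ be the number of occurrences of $j$ divided by $mq_j$. Multiply both $\theta_{kj}$ and $c_j$ by $\sqrt{\alpha_j}$, which leaves at most $m$ neurons in use.

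By homogeneity of $\sigma$, the next pre-activation changes by $\sum_j(\alpha_j-1)c_jh_{kj}(x)$. For every $x$, the expected squared norm of this change is at most
$$\frac{R^2}m\sum_j\frac{\|c_j\|^2\|\theta_{kj}\|^2}{q_j}\le\frac{R^2Z^2}{4m}\le\frac{R^2}m.$$
Each of $\sum_j\alpha_j\|\theta_{kj}\|^2$ and $\sum_j\alpha_j\|c_j\|^2$ is an average of $m$ independent variables in $[0,2]$, and has its original value as its mean.

By Markov's inequality, some draw changes the output by at most $CR/\sqrt m$ in $L_1(P)$ and leaves layers $k$ and $k+1$ with norms at most $1+C/\sqrt m$. Dividing these two layers by $1+C/\sqrt m$ restores the constraints. It changes the output by a further $O(R/\sqrt m)$.

Repeat this for $k=1,\dots,K$. Each step preserves existing zeros. Finally, permute the neurons within each layer so that those in use come first. ∎

**Proof of Theorem 4.** Work on the events of Lemmas 2 and 3, and note that $m^{-1/2}\le C\varepsilon_n$.

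Fix $\theta\in\Theta_0$ and $\theta'\in\Theta$, and put $\eta=\|\theta'-\theta\|$. Obtain $\theta''$ from $\theta'$ by replacing $W_1'$ with $W_1'\Pi$ and deleting all but the first $m$ neurons in each hidden layer. This operation is an orthogonal projection that fixes $\theta$ and does not increase the norm of any layer. Thus $\theta''\in\Theta_0$ and $\|\theta''-\theta\|\le\eta$.

Since $\|W_1'(I-\Pi)\|\le\eta$, the replacement changes $L$ by at most $\sqrt\lambda\,\eta$, by Lemma 2. In each layer, the deleted neurons have incoming parameters of norm at most $\eta$ and outgoing weights of norm at most $\eta$. Deleting them changes the output by at most $R\eta^2$ per layer. Combining these bounds with Lemma 3 gives
$$L(\theta)-L(\theta')\le\widehat L_n(\theta)-\widehat L_n(\theta'')+(\kappa+\sqrt\lambda)\,\eta+KR\eta^2.$$

Divide by $\eta$ and let $\theta'\to\theta$ to obtain
$$\operatorname{slope}_\Theta L(\theta)\le\operatorname{slope}_{\Theta_0}\widehat L_n(\theta)+\kappa+\sqrt\lambda.$$
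This proves the first claim. It also bounds the population slope at $\widehat\theta$, where the empirical slope is zero.

For the excess risk, apply Lemma 4 and then Lemma 2 to a minimizer of $L$ over $\Theta$. This gives $\theta^\circ\in\Theta_0$ with
$$L(\theta^\circ)\le\min_\Theta L+CKR/\sqrt m+\sqrt\lambda.$$
We have $\widehat L_n(\widehat\theta)\le\widehat L_n(\theta^\circ)$, and $\Theta_0$ has diameter at most $2\sqrt{K+1}$. Lemma 3 therefore gives
$$L(\widehat\theta)\le L(\theta^\circ)+2\kappa\sqrt{K+1},$$
so $L(\widehat\theta)-\min_\Theta L\lesssim\varepsilon_n$. ∎
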